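# Maximum Margin Algorithms and Dimension Complexity: A Lower Bound for Perturbed Kernels and a Separation for Exact Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio showed that maximum margin algorithms do not PAC learn DNF with the Boolean kernels. They also pointed out that lower bounds for Euclidean embeddings do not imply that such algorithms fail. We study what embedding bounds do imply when the kernel is arbitrary.

Consider a class of functions on $n$ bits and any kernel under which every function in the class has margin at least $2^{-\mathrm{poly}(n)}$. Take any sample size between a fixed polynomial and the dimension complexity of the class. We show that there are a target, a distribution and a perturbation of the kernel by a factor $1\pm 1/\mathrm{poly}(n)$ for which the maximum margin hypothesis has classification error at least $1/\mathrm{poly}(n)$. For the original kernel, this hypothesis has nearly maximum margin. For read-once monotone DNF the result covers samples of size up to $2^{\Omega(n^{1/3})}$.

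We also show that the margin assumption and the perturbation cannot both be removed. There is a class of dimension complexity $2^{\Omega(n)}$ that the exact maximum margin algorithm learns under every distribution, with one fixed kernel, from a number of examples independent of $n$. This class is not explicit, and the kernel's values have exponentially many bits.

**Keywords:** computational learning theory, kernel methods, PAC learning, DNF, sign rank

## 1. Introduction

A Support Vector Machine (Boser et al., 1992) finds the separating hyperplane of maximum margin in a feature space that it accesses through a kernel. The feature space may be far too large to write down. One hopes that the algorithm can therefore learn classes that are out of reach for any short list of explicit features.

The usual analysis does not support this hope. The *dimension complexity* of a class is the least number of features over which all its members are linear threshold functions. Margin bounds require a large margin, and by random projection a class with a large margin has small dimension complexity (Ben-David et al., 2002). However, margin bounds give only a sufficient condition for learning.

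### 1.1 Can Some Other Kernel Learn DNF?

Khardon and Servedio (2005) emphasized this distinction. Since the failure of a bound says nothing about the algorithm, they analyzed the maximum margin hypothesis directly. They proved that it does not PAC learn DNF with the monomial kernels or the polynomial kernels. Their proofs use the explicit form of these kernels, and they suggest regularization and other kernels as possible remedies.

Razborov and Sherstov (2010) later proved that polynomial size DNF has dimension complexity $2^{\Omega(n^{1/3})}$. Does this bound limit maximum margin algorithms for every kernel? Or can a kernel learn, under all distributions, a class that has no low-dimensional embedding?

### 1.2 The Difficulty and Earlier Work

Dimension complexity concerns exact representation, whereas a PAC learner may make errors. For DNF the difference is very large. Under any distribution, a polynomial size DNF agrees with a polynomial threshold function of polylogarithmic degree outside a set of probability $1/\mathrm{poly}(n)$ (see Aspnes et al., 1994). So one cannot prove an exponential lower bound by showing that few features cannot approximate the target.

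Known lower bounds for general kernels mostly use the square loss or the hinge loss (Kamath et al., 2020; Daniely and Malach, 2020). A hypothesis can have large loss in these senses and still classify almost perfectly. For classification error, Kamath et al. (2020), Chornomaz et al. (2025) and Bindua et al. (2026) study approximate versions of dimension complexity. Their lower bounds for explicit classes are at most polynomial in $n$ and $1/\varepsilon$. Wunderlich (2026) proves that even approximating parities forces the margin down to $2^{-\Omega(n^{1/4})}$, which again limits margin bounds and not the algorithm.

Moreover, maximum margin classifiers can generalize where uniform convergence fails (Nagarajan and Kolter, 2019). For particular distributions, Glasgow et al. (2023) show that in such a regime *all* hypotheses of nearly maximum margin can generalize. Our lower bound applies to guarantees of this kind in the distribution-free model.

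In the other direction, Balcan et al. (2008) show that, under a fixed distribution, similarity functions can learn classes that have no large-margin kernel. Their algorithm is not the SVM. Patel (2026) separates distribution-free statistical query learning from dimension complexity. We know of no such separation for the maximum margin algorithm.

### 1.3 Our Results

Kernels are scaled so that $K(x,x)\le 1$. We say that $K'$ is *$\eta$-close* to $K$ if $(1-\eta)K\preceq K'\preceq(1+\eta)K$ as matrices indexed by the whole domain.

**Result 1:** Let $\mathcal C$ be a class over $\{0,1\}^n$, and let $K$ be any kernel under which all members of $\mathcal C$ have margin at least $\gamma$. Let $0<\eta\le1$, and put $\varepsilon=\eta^2/\mathrm{poly}(n,\log(1/\gamma))$. For every $m$ between $1/\varepsilon$ and the dimension complexity of $\mathcal C$, there are $f\in\mathcal C$, a distribution, and a kernel $K'$ that is $\eta$-close to $K$, such that the $K'$ maximum margin hypothesis on $m$ examples has error at least $\varepsilon$ with probability at least $1-2^{-n}$. Under $K$, the margin of this hypothesis is at least $1-\eta$ times the maximum.

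The kernel $K'$ depends on $f$ and $m$, but it is fixed before the sample is drawn. The dependence on $\gamma$ is logarithmic, so the result applies when margins are exponentially small and margin bounds say nothing.

**Result 2:** Let $K$ be any kernel under which all read-once monotone DNF have margin at least $2^{-\mathrm{poly}(n)}$, and let $\eta=1/\mathrm{poly}(n)$. Then Result 1 holds for this class with $\varepsilon=1/\mathrm{poly}(n)$, for all sample sizes from $1/\varepsilon$ to $2^{\Omega(n^{1/3})}$.

Thus no such kernel gives a polynomial PAC guarantee for DNF that tolerates small relative changes in the kernel. Nor does it give one that follows from near optimality of the margin alone, which is what approximate solvers such as that of Gentile (2001) promise.

**Result 3:** There are a (non-explicit) class over $\{0,1\}^n$ and a kernel (with values of exponential bit length) such that the exact maximum margin algorithm learns the class under every distribution from $O(\frac1\varepsilon\log\frac1{\varepsilon\delta})$ examples. Yet any feature map, even a random one, needs dimension $\Omega(2^{n/3})$ to approximate the class within error $1/3$ under every distribution.

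So embedding lower bounds alone do not limit the maximum margin algorithm. We do not settle whether the *exact* algorithm, with some *unperturbed* kernel, can learn DNF. Section 5 discusses this case.

## 2. Preliminaries

The domain $X$ has $N$ points, and targets are functions $f:X\to\{-1,1\}$. A kernel is a function $K(x,y)=\phi(x)\cdot\phi(y)$, where $\phi$ maps $X$ to a Euclidean space. We write $\|\cdot\|$ for the $L_2$ norm and $|\cdot|$ for the $L_1$ norm.

For $S\subseteq X$ let

$$\nu(S)=\min\{\|w\| : f(x)(w\cdot\phi(x)-\theta)\ge1\text{ for some }\theta\text{ and all }x\in S\}.$$

If $S$ contains both labels, the minimizing pair $(w,\theta)$ is unique. The *$K$ maximum margin hypothesis* is then $\mathrm{sign}(w\cdot\phi(x)-\theta)$, and its margin is $1/\nu(S)$. If $S$ contains only one label, the hypothesis is that constant. Scaling or translating $\phi$ does not change the hypothesis.

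**Definition 1** *Scale $K$ so that $\|\phi(x)\|\le1$ for all $x$. For $0<\gamma\le1$, the function $f$ has* margin at least $\gamma$ under $K$ *if $\nu(X)\le1/\gamma$.*

**Definition 2** *The* dimension complexity *$\mathrm{dc}(\mathcal C)$ is the least $d$ for which some $\psi:X\to\mathbb R^d$ has the following property: for every $f\in\mathcal C$ there are $w,\theta$ with $f(x)(w\cdot\psi(x)-\theta)>0$ for all $x$.*

This is at most $N$, and it is within one of the sign rank of the matrix $(f(x))_{f,x}$.

**Theorem 3** *(Razborov and Sherstov, 2010) The sign matrix of $\bigwedge_{i\le t}\bigvee_{j\le t^2}(x_{ij}\wedge y_{ij})$ has sign rank $2^{\Omega(t)}$.*

Negating this formula and the variables $x_{ij}$ gives, for each $y$, a read-once monotone DNF. Hence these DNF have dimension complexity $2^{\Omega(n^{1/3})}$.

We use Chernoff bounds and three standard facts.

**Fact 1** *(See Davidson and Szarek, 2001) Let $G$ be a $k\times l$ matrix of independent standard Gaussians. Its largest singular value exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $k\ge l$, its smallest singular value is below $\sqrt k-\sqrt l-t$ with probability at most $e^{-t^2/2}$.*

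**Fact 2** *If $g$ is a standard Gaussian vector and $\Lambda(g)$ takes at most $M$ values, then $\mathbb E\|\mathbb E[g\mid\Lambda]\|^2\le2\ln M$.*

Indeed, let $E$ be an event and $v=\mathbb E[g\mid E]$. Jensen's inequality gives $e^{\|v\|^2}\le \mathbb E[e^{v\cdot g}\mid E]\le e^{\|v\|^2/2}/\Pr[E]$. Now average over the values of $\Lambda$.

**Fact 3** *(Blumer et al., 1989) Consider a family of sets of VC dimension at most $d$. The probability that $m\ge \max(d,8/\varepsilon)$ independent examples miss some member of probability greater than $\varepsilon$ is at most $2(2em/d)^d2^{-\varepsilon m/2}$.*

## 3. Distribution-Free Non-Learnability with Perturbed Kernels

Throughout this section $\|\phi(x)\|\le1$, and every $f\in\mathcal C$ has margin at least $\gamma$. Put

$$b=\max\{b_0,\lceil\log_2(N/\gamma)\rceil\},$$

where $b_0$ is a sufficiently large absolute constant. Fix $0<\eta\le1$ and $m$ with $b^{540}/\eta^2\le m\le\mathrm{dc}(\mathcal C)$. Set

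$$D=\Big\lfloor\frac m{4b}\Big\rfloor,\qquad j=\Big\lfloor\frac D{b^4}\Big\rfloor,\qquad r=\Big\lfloor\frac D{b^{102}}\Big\rfloor,\qquad s=\Big\lfloor\frac r{4b}\Big\rfloor,\qquad H=b^{166}.$$

Each floor loses at most a factor of two. We have not tried to optimize the exponents.

The proof has three steps. First we find at most $D$ examples whose labels can be fitted separately, while their positive and negative parts nearly cancel in the feature space. Next we choose a subset of them, the *anchors*, such that every hyperplane that is correct on the anchors is wrong or barely correct on many of the others. This step rules out the very accurate approximators of Section 1.2 as reliable solutions, since the algorithm must fit the anchors exactly. Finally we give the anchors most of the probability, and we move a few of the other examples slightly.

### 3.1 Finding a Hard Set of Examples

Given $f$, call $c\in\mathbb R^X$ *balanced* if $\sum_xc_xf(x)=0$, and write

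$$p(c)=\sum_xc_xf(x)\phi(x).$$

A *weighting* is a nonnegative balanced vector. Taking the inner product with the optimal $w$ for $X$ shows that every weighting $a$ satisfies

$$\gamma|a|\le\|p(a)\|\le|a|. \tag{1}$$

**Definition 4** *A weighting $a$ is* round *if $|c_x|\le a_x\|p(c)\|$ for every $x$ and every balanced $c$ with $\mathrm{supp}(c)\subseteq\mathrm{supp}(a)$.*

In words, $p(a)$ can be moved a unit distance in any available direction before a weight becomes negative. Every weighting of small support is close to a round one.

**Lemma 5** *Let $a^0$ be a nonzero weighting with at most $D$ points in its support. There is a round weighting $a$, possibly zero, with $\mathrm{supp}(a)\subseteq\mathrm{supp}(a^0)$, $\|p(a)-p(a^0)\|^2\le2D$ and $|a|\le2|a^0|$.*

**Proof** Among weightings supported in $\mathrm{supp}(a^0)$, let $a$ minimize $F(a)+|\mathrm{supp}(a)|$, where

$$F(a)=\|p(a)-p(a^0)\|^2+\frac D{|a^0|}\sum_xa_x .$$

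The objective is lower semicontinuous and coercive, so the minimum exists. Comparison with $a^0$ shows that it is at most $2D$, which gives both bounds.

Let $c\ne0$ be balanced and supported in $\mathrm{supp}(a)$. For small $t$ of either sign, $a+tc$ is a weighting with the same support as $a$. The linear term of $F(a+tc)$ therefore vanishes, so $F(a+tc)=F(a)+t^2\|p(c)\|^2$ for all $t$.

Choose $t$ of least absolute value for which a coordinate in $\mathrm{supp}(a)$ becomes zero. Then $a+tc$ is a weighting of smaller support, so $t^2\|p(c)\|^2\ge1$. Since $|t|\,|c_x|\le a_x$ for all $x$, the weighting $a$ is round. ■

The next lemma is the only place where dimension complexity is used. Its proof uses the restricted isometry idea from compressed sensing (Candès and Tao, 2005).

**Lemma 6** *There are $f\in\mathcal C$ and a round weighting $a$ with $D/b^2<|\mathrm{supp}(a)|\le D$ and $\|p(a)\|\le2b\sqrt D$.*

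**Proof** Appendix A shows that there is a linear map $\Gamma$ into $\mathbb R^{D-2}$ such that

$$\begin{aligned}\|\Gamma v\|&\ge\tfrac12\sqrt D\,\|v\|&&\text{if $v$ is in the span of at most $D/b^2$ vectors $\phi(x)$},\\ \|\Gamma v\|&\le3\sqrt{bD}\,\|v\|&&\text{if $v$ is in the span of at most $D$ vectors $\phi(x)$}.\end{aligned}\tag{2}$$

Since $D-2<\mathrm{dc}(\mathcal C)$, some $f\in\mathcal C$ is not a threshold function over $\Gamma\phi$. The convex hulls of its positive and negative examples then intersect, so $\Gamma p(a^0)=0$ for a weighting with $|a^0|=1$. These are $D$ linear equations in nonnegative unknowns, so we may assume that $|\mathrm{supp}(a^0)|\le D$. By (1), $p(a^0)\neq0$. Rescale $a^0$ so that $\|p(a^0)\|=b\sqrt D$.

Let $a$ be given by Lemma 5. Then $(b-\sqrt2)\sqrt D\le\|p(a)\|\le2b\sqrt D$. If its support had at most $D/b^2$ points, (2) would give

$$\tfrac12(b-\sqrt2)D\le\|\Gamma p(a)\|=\|\Gamma(p(a)-p(a^0))\|\le3\sqrt{2b}\,D,$$

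which is false for large $b$. ■

Fix this $f$ from now on. Let $a$ be a nonzero round weighting with support $T$. Let $V_T$ be the space of vectors $p(c)$ with $c$ balanced and supported in $T$. Roundness implies that the points $\phi(x)$, $x\in T$, are affinely independent. So $\dim V_T=|T|-1$, and there are vectors $\pi_x\in V_T$ with $\pi_x\cdot p(c)=c_x/a_x$. They satisfy

$$\|\pi_x\|\le1,\qquad\pi_x\cdot p(a)=1. \tag{3}$$

These vectors could be nearly parallel. We need them to point in many directions.

**Definition 7** *A nonzero round weighting is* flexible *if the operator $\Sigma=\sum_{x\in T}\pi_x\pi_x^{\top}$ on $V_T$ has at least $j$ eigenvalues that are at least $b^{-24}$.*

**Lemma 8** *There is a flexible weighting $a$ with $|\mathrm{supp}(a)|\le D$ and $\|p(a)\|\le4b^{11}\sqrt D$.*

**Proof** Suppose that $a$ is round but not flexible, that its support $T$ satisfies $2j<|T|\le D$, and that $\|p(a)\|\le4b^{11}\sqrt D$. We construct a round weighting $a'$ that obeys the same norm bound, has $|a'|\le|a|/2$, and is supported on all but fewer than $2j$ points of $T$.

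Let $W\subseteq V_T$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $b^{-24}$. Its codimension is less than $j$. Let $g$ be a standard Gaussian vector in $W$, and define the balanced vector

$$a^0_x=a_x\big(\tfrac18+b^{11}\,\pi_x\cdot g\big)\quad(x\in T),\qquad\text{so that}\qquad p(a^0)=\tfrac18p(a)+b^{11}g .$$

Each of the following events has probability at least $3/4$.

- $0\le a^0_x\le a_x/4$ for all $x$. The variable $b^{11}\pi_x\cdot g$ has standard deviation at most $1/b$, so the failure probability is at most $2Ne^{-b^2/128}$.
- $\|g\|\le2\sqrt D$. This follows from Markov's inequality.
- For every $R\subseteq T$ with $|R|=2j$, the distance from $p(a^0)$ to $V_{T\setminus R}$ exceeds $\sqrt{2D}$.

For the third event, note that $V_{T\setminus R}$ has codimension $2j$ in $V_T$. So $W$ contains a $j$-dimensional subspace orthogonal to it. On this subspace the Gaussian density is at most $(2\pi)^{-j/2}$, and the unit ball has volume at most $(2\pi e/j)^{j/2}$. A union bound over $R$, with $D/j\le2b^4$, bounds the failure probability by

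$$\Big(\frac{eD}{2j}\Big)^{2j}\Big(\frac{2eD}{jb^{22}}\Big)^{j/2}\le\Big(\frac{25}b\Big)^j .$$

Fix $g$ for which all three events hold, and let $a'$ be the result of applying Lemma 5 to $a^0$. By the first event, $|a'|\le|a|/2$. By the second, $\|p(a')\|\le(\frac12b^{11}+2b^{11}+\sqrt2)\sqrt D\le4b^{11}\sqrt D$. By the third, $a'$ vanishes on fewer than $2j$ points of $T$.

Start from Lemma 6 and repeat this step as long as the weighting is not flexible. During the first $2b$ steps the support has more than $D/b^2-4bj>2j$ points, so the step remains available. By (1), initially $|a|\le2b\sqrt D/\gamma<2^{2b}$. By (1) and (3), every nonzero round weighting has $|a|\ge\|p(a)\|\ge1$. So the process stops in fewer than $2b$ steps. ■

### 3.2 Choosing the Anchors

Fix the weighting $a$ of Lemma 8, with support $T$, and write $p=p(a)$. The *scores* of a pair $(w,\theta)$ are

$$u_x=a_xf(x)(w\cdot\phi(x)-\theta),\qquad x\in T.$$

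The definition of $\pi_x$ gives

$$w\cdot y=\sum_{x\in T}u_x\,(\pi_x\cdot y)\qquad\text{for all }y\in V_T. \tag{4}$$

Conversely, by affine independence, every $u\in\mathbb R^T$ is the score vector of a pair with $w\in V_T$. By (4), this $w$ is $\sum_xu_x\pi_x$.

**Lemma 9** *There is a set $A_0\subseteq T$ with the following property. If the scores of $(w,\theta)$ are nonnegative on $A_0$, then at least $r$ points $x\in T\setminus A_0$ have $u_x\le H\|w\|/\sqrt D$.*

We take $A_0$ to be the support of a random weighting. If the lemma failed, each such support would have a separator with only a few exceptional points. These points carry little information, so a second random weighting could be made to avoid them as well. The separator would then score this second weighting too highly.

**Proof** Let $U$ be spanned by $j$ eigenvectors of $\Sigma$ with eigenvalues at least $b^{-24}$. Let $g$ be a standard Gaussian vector in $U$, and put $\mu=b^{-6}$. Let $y=y(g)$ maximize

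$$\Phi(y)=g\cdot y-\tfrac12\|y\|^2-\mu\sum_{x\in T}\pi_x\cdot y$$

over the cone $\{y\in V_T:\pi_x\cdot y\ge0\text{ for all }x\in T\}$. Write $z_x=\pi_x\cdot y$ and $A(g)=\{x:z_x>0\}$.

The optimality conditions give multipliers $\kappa_x\ge0$ that vanish on $A(g)$ and satisfy

$$y-g+\mu\sum_x\pi_x=\sum_x\kappa_x\pi_x. \tag{5}$$

Taking inner products with $y$ and with $p$, we obtain

$$\|y\|^2=g\cdot y-\mu|z|,\qquad\|y\|\le\|g\|,\qquad|\kappa|\le2\|p\|\|g\|+D. \tag{6}$$

In Appendix B we use flexibility to show that

$$\mu\,\mathbb E|z|\ge D/b^{52}. \tag{7}$$

Suppose that the lemma is false. For each possible set $A(g)$, fix a pair $(w,\theta)$ that witnesses its failure. Let $V(g)$ be the set of points outside $A(g)$ with $u_x\le H\|w\|/\sqrt D$, so that $|V(g)|<r$. Form $\Lambda(g)$ by adding to $V(g)$ the $r$ points outside $A(g)$ with the largest multipliers, or all points outside $A(g)$ if there are fewer than $r$. Then

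- $z$ vanishes on $\Lambda(g)$;
- $\kappa_x\le|\kappa|/r$ for $x\notin\Lambda(g)$;
- $\Lambda$ takes at most $(N+1)^{2r}\le e^{2rb}$ values.

Let $g,g'$ be conditionally independent given $\Lambda$, each with the conditional law of $g$. Then both are standard Gaussian, and $\Lambda(g)=\Lambda(g')$. Write $y',z'$ for the quantities that belong to $g'$. We estimate $Y=\sum_x\kappa_xz'_x$ in two ways.

By (5), $Y=y\cdot y'-g\cdot y'+\mu|z'|$. The first term has expectation $\mathbb E\|\mathbb E[y\mid\Lambda]\|^2\ge0$. By Cauchy–Schwarz, Fact 2 and (6),

$$\mathbb E[g\cdot y']=\mathbb E\big[\mathbb E[g\mid\Lambda]\cdot\mathbb E[y\mid\Lambda]\big]\le\sqrt{4rb}\,\sqrt j\le2D/b^{52.5}.$$

Together with (7), this gives

$$\mathbb EY\ge D/(2b^{52}). \tag{8}$$

Now apply (4) to $y'$ and the pair $(w,\theta)$ fixed for $A(g)$. Points of $A(g)$ contribute nonnegative terms. Points of $V(g)$ contribute nothing, because $z'$ vanishes on $\Lambda(g')=\Lambda(g)$. Every other point has $u_x>H\|w\|/\sqrt D$. If $Z$ denotes the sum of $z'_x$ over these other points and $Z>0$, then $\|w\|\|y'\|>H\|w\|Z/\sqrt D$. In all cases, therefore, $Z\le\|g'\|\sqrt D/H$.

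Only points outside $A(g)\cup\Lambda(g)$ contribute to $Y$, so $Y\le|\kappa|Z/r$. Using (6), $\|p\|\le 4b^{11}\sqrt D$ and $\mathbb E[\|g\|\|g'\|]\le j\le D$, we get

$$\mathbb EY\le\frac{9b^{11}D^2}{rH}\le\frac{18D}{b^{53}}.$$

This contradicts (8). ■

We also need the maximum margin to change little when a few examples are added to the anchors.

**Lemma 10** *There is a set $A$ with $A_0\subseteq A\subseteq T$ and $|A\setminus A_0|\le r/2$ that contains both labels and satisfies $\nu(A\cup B)\le2\nu(A)$ for all $B\subseteq T$ with $|B|\le s$.*

**Proof** Add one point of each label to $A_0$. The resulting set has $\nu\ge1$. While some $B$ violates the condition, add it. Each addition more than doubles $\nu$, and $\nu\le1/\gamma\le2^b$. So at most $2+bs\le r/2$ points are added. ■

### 3.3 The Lower Bound

Let $J=T\setminus A$. The distribution $\mathcal D$ is defined as follows:

- each point of $J$ has probability $s/(2mD)$;
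- the remaining probability is spread evenly over $A$.

**Definition 11** *A sample is* typical *if its set of examples is $A\cup B$ for some $B\subseteq J$ with $|B|\le s$.*

**Lemma 12** *A sample of $m$ draws from $\mathcal D$ is typical with probability at least $1-2^be^{-2b}-e^{-s/6}$.*

**Proof** Each anchor has probability at least $1/(2D)$. So some anchor is missed with probability at most $De^{-m/(2D)}\le2^be^{-2b}$. The expected number of draws from $J$ is at most $s/2$, and a Chernoff bound gives the last term. ■

We can now prove Result 1.

**Theorem 13** *Let $|X|=N$, and let every $f\in\mathcal C$ have margin at least $\gamma$ under $K$. Let $b=\max\{b_0,\lceil\log_2(N/\gamma)\rceil\}$, $0<\eta\le1$ and $\varepsilon=\eta^2/b^{540}$. For every $m$ with $1/\varepsilon\le m\le\mathrm{dc}(\mathcal C)$ there are $f\in\mathcal C$, a distribution $\mathcal D$ and a kernel $K'$ that is $\eta$-close to $K$, with $K'-K$ of rank at most two, such that the following holds with probability at least $1-1/N$ over $m$ examples:*

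1. *The $K'$ maximum margin hypothesis has error at least $\varepsilon$.*
2. *This hypothesis is a linear threshold function in the feature space of $K$, and its margin there on the sample is at least $1-\eta$ times the maximum.*

**Proof** Let $w_A$ be the optimal vector for $A$. Put $\rho=\|w_A\|=\nu(A)$ and $e=w_A/\rho$. The vectors $w$ that are feasible for $A$ form a closed convex set, and $w_A$ is its point of least norm. Hence

$$w\cdot e\ge\rho\quad\text{for every $w$ that is feasible for }A. \tag{9}$$

*The perturbation.* Let $\beta=\eta^2/(bH^2)$ and $\tau=8H/\sqrt D$. For $x\in J$ let $\xi_x$ be independent 0/1 variables of mean $\beta$, independent of the sample. Define

$$\Delta=-\tau\sum_{x\in J}(\xi_x-\beta)\pi_x,\qquad M=I+e\Delta^{\top},\qquad K'(x,y)=M\phi(x)\cdot M\phi(y).$$

Then $K'-K$ has rank at most two. By (3), $\mathbb E\|\Delta\|^2\le\tau^2\beta D=64\eta^2/b$. So $\|\Delta\|\le\eta/3$ with probability at least $1/2$, and we call such a $\xi$ *small*. For small $\xi$ the singular values of $M$ lie in $[1-\eta/3,1+\eta/3]$, so $K'$ is $\eta$-close to $K$.

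By the remark after (4), there is $\theta_\Delta$ such that $d(x)=\Delta\cdot\phi(x)-\theta_\Delta$ satisfies

$$d(x)=0\quad(x\in A),\qquad a_xf(x)d(x)=-\tau(\xi_x-\beta)\quad(x\in J).$$

The map $\psi(x)=\phi(x)+d(x)e$ is a translate of $M\phi$, so it gives the same maximum margin hypothesis. It equals $\phi$ on $A$. For $x\in J$, the vector $\psi(x)$ depends on $\xi$ only through $\xi_x$.

*The errors.* Fix a typical sample $A\cup B$ and the values $\xi_x$ for $x\in B$. These determine the optimal pair $(w,\theta)$ for $\psi$, if the sample is separable. Let $\mathcal E$ be the event that this pair exists and $\|w\|\le3\rho$. If $\xi$ is small then $\mathcal E$ holds, because $\|w\|\le\nu(A\cup B)/(1-\eta/3)\le3\rho$ by Lemma 10.

Assume that $\mathcal E$ holds, and let $u_x$ be the scores of $(w,\theta)$ with respect to $\phi$. Since $\psi=\phi$ on $A$, both (9) and Lemma 9 apply. So at least $r-r/2-s\ge r/4$ points of $J\setminus B$ have $u_x\le3H\rho/\sqrt D$. If such a point has $\xi_x=1$, then

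$$a_xf(x)(w\cdot\psi(x)-\theta)=u_x-\tau(1-\beta)\,w\cdot e\le\frac{3H\rho}{\sqrt D}-\frac{4H\rho}{\sqrt D}<0,$$

and the point is misclassified.

The variables $\xi_x$ at these points have not been exposed. By a Chernoff bound, at least $\beta r/8$ of them equal one, except with probability $e^{-\beta r/32}\le e^{-2b}$. The error is then at least

$$\frac{s}{2mD}\cdot\frac{\beta r}8\ge\frac{\eta^2}{4096\,b^{539}}\ge\varepsilon.$$

*Fixing the kernel.* We have shown that, with probability at most $e^{-2b}$, $\xi$ is small, the sample is typical and the error is below $\varepsilon$. Since $\xi$ is small with probability at least $1/2$, there is a small $\xi$ for which the corresponding probability over the sample is at most $2e^{-2b}$. Fix it. With Lemma 12, the total failure probability is at most $2^{-b}\le1/N$. This proves the first claim.

For the second claim, the hypothesis has weight vector $M^{\top}w$ over $\phi$ and satisfies the unit constraints on the sample $S$. Its norm is at most $\frac{1+\eta/3}{1-\eta/3}\,\nu(S)$, and $\frac{1-\eta/3}{1+\eta/3}\ge1-\eta$. ■

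Theorems 3 and 13 give Result 2.

**Corollary 14** *Fix $k\ge1$. Let $K$ be a kernel on $\{0,1\}^n$ under which every read-once monotone DNF has margin at least $2^{-n^k}$, and let $\eta=n^{-k}$. Then the conclusions of Theorem 13 hold for this class, with $\varepsilon=n^{-O(k)}$, for every $m$ from $1/\varepsilon$ to $2^{\Omega(n^{1/3})}$.*

**Remark 15** The margin assumption is mild. If the smallest eigenvalue of $K$ is $\lambda>0$, interpolation shows that every Boolean function has margin at least $\sqrt{\lambda/N}$. So the corollary covers Gaussian kernels of at most exponential bandwidth, and it covers every kernel after adding $2^{-\mathrm{poly}(n)}$ to the diagonal. It also covers every kernel whose features include all monotone conjunctions with weights at least $2^{-\mathrm{poly}(n)}$.

**Remark 16** Apart from the margin assumption, dimension complexity is the right threshold. Take the kernel of a map as in Definition 2. Every kernel that is $\eta$-close to it, with $\eta<1$, has the same threshold functions. By Fact 3, all consistent ones have error $\tilde O(\mathrm{dc}(\mathcal C)/m)$ with high probability. For polynomial size DNF the dimension complexity is $2^{\tilde O(n^{1/3})}$ (Klivans and Servedio, 2004).

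## 4. Distribution-Free Learnability Beyond Dimension Complexity

We now show that the exact algorithm is not bound by dimension complexity in general. Our concepts are halfplanes with arbitrary labels on the boundary line.

Let $n\ge31$ with $n\equiv1\pmod3$, and put $t=2^{(n-1)/3}$. Identify $\{0,1\}^n$ with the grid $X=[t]\times[2t^2]$, and write points as $x=(x',x'')$. Let $\mathcal L$ consist of the $t^3$ lines $x''=\alpha x'+\beta$ with $\alpha\in[t]$ and $\beta\in[t^2]$. Each contains exactly $t$ points of $X$. This is a standard configuration from incidence geometry. Write $\lambda_\ell(x)=x''-\alpha x'-\beta$.

A *table* $\sigma$ assigns a sign to each of the $t^4$ pairs $(\ell,x)$ with $x\in\ell$. It defines the class $\mathcal C_\sigma=\{f_\ell:\ell\in\mathcal L\}$, where

$$f_\ell(x)=\begin{cases}\mathrm{sign}\,\lambda_\ell(x)&x\notin\ell,\\ \sigma(\ell,x)&x\in\ell.\end{cases}$$

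### 4.1 The Class Has No Low-Dimensional Approximation

The following argument is the counting method of Alon et al. (1985). Randomly labeled lines were used in this way by Alon et al. (2016), and Bindua et al. (2026) extended their count to approximate representations.

**Lemma 17** *There is a table $\sigma$ with the following property. For every distribution over maps $\psi:X\to\mathbb R^d$ with $d\le t/1000$, there is $\ell\in\mathcal L$ such that, under the uniform distribution on $X\cap\ell$, the best threshold function over $\psi$ has expected error greater than $1/3$ for $f_\ell$.*

**Proof** We may take $d=\lfloor t/1000\rfloor$. Consider the $M=t^4$ quadratic polynomials $w_\ell\cdot\psi(x)-\theta_\ell$, one for each pair with $x\in\ell$. They involve $v=t^3(3d+1)\le M/250$ variables. By Warren's theorem (Warren, 1968) they have at most $(8eM/v)^v\le e^{M/25}$ sign patterns without zeros. Zeros can be removed, without changing any prediction, by moving the thresholds slightly.

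A uniformly random table agrees with a fixed pattern in at least $2M/3$ places with probability at most $e^{-M/18}$. So some table disagrees with every pattern in more than $M/3$ places. For this table and every $\psi$, the least error averaged over $\ell$ exceeds $1/3$. Take the expectation over $\psi$, and choose a line that is at least average. ■

### 4.2 A Kernel That Learns the Class

List the points as $x_1,\dots,x_N$ in nondecreasing order of their first coordinate. For $i\neq j$, put $s_{ij}=\sigma(\ell,x_i)\sigma(\ell,x_j)$ if both points lie on a line $\ell\in\mathcal L$, and $s_{ij}=0$ otherwise. This is well defined because two points lie on at most one line. Similarities of this product form appear in Balcan et al. (2008). The task here is to make the maximum margin algorithm use them, whatever the distribution. Define

$$L_j(x_i)=\begin{cases}0&i<j,\\1&i=j,\\(t+2)s_{ij}&i>j,\end{cases}$$

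and, for a large integer $R$,

$$K(x,y)=R^{2N+2}\,x\cdot y+\sum_{j=1}^NR^{2j}L_j(x)L_j(y).$$

With this kernel the algorithm chooses $g=Q+\sum_jc_jL_j$, where $Q$ is affine on the plane, so as to minimize

$$\frac{\|\nabla Q\|^2}{R^{2N+2}}+\sum_j\frac{c_j^2}{R^{2j}} \tag{10}$$

subject to $f(x)g(x)\ge1$ on the sample. Early features are expensive, so the algorithm avoids them for as long as it can. We show that the first feature it is forced to use labels the rest of the line correctly.

**Lemma 18** *For all sufficiently large $R$, the following holds for every $\ell$ and every sample $S$ labeled by $f=f_\ell$. There are an affine function $Q$, a point $x_j\in S$ and a real number $c$ such that the optimal $g$ is within $1/4$ of $Q+cL_j$ everywhere on $X$.*

**Proof** There are finitely many pairs $(\ell,S)$, so we fix one and let $R\to\infty$. Constants in $O(\cdot)$ may depend on anything except $R$. Adding a large multiple of $\lambda_\ell$ to a function satisfies all constraints off $\ell$ and changes nothing on $\ell$.

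Read the labels of $S\cap\ell$ in order. If they change at most once, some affine function is feasible. Then the optimum of (10) is $O(R^{-2N-2})$, so every $c_i$ is $O(1/R)$, and the lemma holds with $c=0$.

Otherwise let $x_j$ be the point at which the second change occurs. Some affine function satisfies all constraints at points before $x_j$. Since the matrix $(L_k(x_i))$ is unit triangular, we can then choose $c_j,\dots,c_N$ to satisfy the remaining constraints. This solution does not depend on $R$, so the optimum of (10) is $O(R^{-2j})$. The optimal $g=Q+\sum_ic_iL_i$ therefore has

$$c_i=O(1/R)\quad(i<j),\qquad c_j=O(1).$$

Put $q=f(x_j)Q$ and $\bar c=f(x_j)c_j$. There are points $x_k,x_l\in S\cap\ell$ with $k<l<j$ and labels $f(x_j)$ and $-f(x_j)$, respectively. The three constraints give

$$q(x_k)\ge1-o(1),\qquad q(x_l)\le-1+o(1),\qquad q(x_j)+\bar c\ge1-o(1).$$

Thus $q$ decreases along $\ell$, $\bar c\ge1$, and $-\bar c<q(x_j)<q(x_l)<0$. It follows that $q$ changes by less than $\bar c$ between consecutive grid points of $\ell$. Hence $|Q|\le t\bar c$ on $X\cap\ell$. For every $x_i\in\ell$ with $i>j$ we get

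$$f(x_i)\Big(Q(x_i)+\sum_{k\le j}c_kL_k(x_i)\Big)\ge-t\bar c+(t+2)\bar c-o(1)\ge1. \tag{11}$$

Now form a competing solution. Keep $c_1,\dots,c_j$ and set the later coefficients to zero. Replace $Q$ by the affine function of $x'$ alone that agrees with $Q$ on $\ell$, plus a large enough $O(1)$ multiple of $\lambda_\ell$. The values at points of $\ell$ up to $x_j$ are unchanged. The later points of $\ell$ are handled by (11), and the points off $\ell$ by the multiple of $\lambda_\ell$. So this solution is feasible, and its affine part has gradient $O(1)$.

Comparing the two values of (10) gives $\sum_{i>j}c_i^2/R^{2i}=O(R^{-2N-2})$. So $c_i=O(1/R)$ for all $i\ne j$, and the lemma holds with $c=c_j$. ■

Lemmas 17 and 18 give Result 3.

**Theorem 19** *For every $n\ge31$ with $n\equiv1\pmod3$ there are a class $\mathcal C$ over $\{0,1\}^n$ and a kernel $K$ with the following properties.*

1. *For every $f\in\mathcal C$, every distribution and all $\varepsilon,\delta\in(0,\frac12)$, the $K$ maximum margin hypothesis on $m\ge\frac{C_0}\varepsilon\log\frac1{\varepsilon\delta}$ examples has error at most $\varepsilon$ with probability at least $1-\delta$. Here $C_0$ is an absolute constant.*
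2. *For every distribution over feature maps of dimension at most $2^{(n-1)/3}/1000$, there are $f\in\mathcal C$ and an input distribution for which the best threshold function over the features has expected error greater than $1/3$. In particular, $\mathrm{dc}(\mathcal C)>2^{(n-1)/3}/1000$.*

**Proof** Take the table from Lemma 17, which gives the second claim, and take $R$ from Lemma 18.

Let $G=Q+cL_j$ be the function in Lemma 18. The set $E_G=\{x:f(x)G(x)<1/2\}$ contains every error of the hypothesis, and it contains no sample point. For fixed $f$ and $j$, each such set is the negative set of a function in a fixed vector space of dimension at most five. So these sets have VC dimension at most five.

The point $x_j$ occupies one of the $m$ positions in the sample. Condition on the example in a given position, and apply Fact 3 to the other $m-1$ examples. A union bound over positions shows that the error exceeds $\varepsilon$ with probability at most

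$$2m\,(2em/5)^5\,2^{-\varepsilon(m-1)/2}.$$

This is at most $\delta$ for the stated values of $m$. ■

**Remark 20** The first claim holds for every table $\sigma$. The kernel stores the table and uses $N+1$ different scales, so its values have exponentially many bits. Theorem 19 is a statement about sample complexity and does not give an efficient algorithm.

## 5. Conclusions and Future Work

We have given two answers to the question of whether embedding lower bounds constrain maximum margin learning. They do if the margins are at least $2^{-\mathrm{poly}(n)}$ and the guarantee must survive an inverse polynomial relative change in the kernel or in the margin achieved. Under these conditions DNF requires $2^{\Omega(n^{1/3})}$ examples, whatever the kernel. Without them the bounds need not apply, and the exact algorithm can be exponentially more sample efficient than any linear method with explicit features chosen in advance would need in dimension.

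The main open question lies between the two theorems. Does Theorem 13 hold with $K'=K$ when margins are at least $2^{-\mathrm{poly}(n)}$? Lemma 9 does apply to the unperturbed hypothesis, and shows that many unseen examples have negative or small scores. It does not show that small scores have the wrong sign. Theorem 19 shows that a proof based only on dimension complexity must use the margin assumption or something like it.

It would also be interesting to find an explicit class with the properties of Theorem 19, and to extend Theorem 13 to structural risk minimization over a family of kernels.

## Appendix A. Proof of Equation (2)

Let $\Gamma$ have $D-2$ rows of independent standard Gaussians. Its restriction to any fixed subspace of dimension $l$ is a $(D-2)\times l$ Gaussian matrix, so Fact 1 applies.

Every span of at most $D/b^2$ feature vectors is the span of a tuple of length $\lfloor D/b^2\rfloor$. There are at most $N^{D/b^2}\le2^{D/b}$ such tuples. With deviation $\sqrt D/4$, the smallest singular value on each span is at least

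$$\sqrt{D-2}-\sqrt D/b-\sqrt D/4\ge\sqrt D/2,$$

except with total probability $2^{D/b}e^{-D/32}<1/2$.

Similarly, there are at most $2^{bD}$ tuples of length $D$. With deviation $2\sqrt{bD}$, the largest singular value on each span is at most $2\sqrt D+2\sqrt{bD}\le3\sqrt{bD}$, except with total probability $2^{bD}e^{-2bD}<1/2$. So some $\Gamma$ satisfies both bounds. ■

## Appendix B. Proof of Equation (7)

Let $\mathcal G$ be the event that

$$|\pi_x\cdot g|\le b\quad\text{and}\quad|\pi_x\cdot\Sigma^{-1}g|\le b^{13}\qquad\text{for all }x\in T.$$

The first variable has variance at most one. The second has variance at most $b^{24}\,\pi_x^{\top}\Sigma^{-1}\pi_x\le b^{24}$, because $\Sigma\succeq\pi_x\pi_x^{\top}$. So $\mathcal G$ fails with probability at most $4\cdot2^be^{-b^2/2}$. By Cauchy–Schwarz, $\mathbb E[1_{\mathcal G}\|g\|^2]\ge j/2$. Since $\mathcal G$ is symmetric under $g\mapsto-g$, also $\mathbb E[1_{\mathcal G}\,g\cdot p]=0$.

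For $t>0$ let $y_0=t(g+bp)$. On $\mathcal G$, (3) gives $0\le\pi_x\cdot y_0\le2tb$, so $y_0$ lies in the cone. By (6), the maximum of $\Phi$ equals $\|y\|^2/2$. Hence

$$\tfrac12\mathbb E[1_{\mathcal G}\|y\|^2]\ge\mathbb E[1_{\mathcal G}\Phi(y_0)]\ge\frac{tj}2-2t\mu bD-\frac{t^2}2\big(j+b^2\|p\|^2\big)\ge\frac{tj}4-\frac{17}2t^2b^{24}D.$$

Optimizing over $t$ and using $j\ge D/(2b^4)$ gives $\mathbb E[1_{\mathcal G}\|y\|^2]\ge D/b^{33}$.

Finally, $g=\sum_x(\pi_x\cdot\Sigma^{-1}g)\pi_x$. So on $\mathcal G$, by (6),

$$\|y\|^2\le g\cdot y=\sum_x(\pi_x\cdot\Sigma^{-1}g)\,z_x\le b^{13}|z|.$$

Thus $\mathbb E|z|\ge D/b^{46}$. Multiplying by $\mu=b^{-6}$ gives (7). ■
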